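# Context-Scaling of Hardmax Transformers: Inconsistency on the Line and Optimality in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a transformer do not involve the context length $N$, so one network can be run on prompts of every length. We ask whether such a network can learn conditional class probabilities consistently as $N\to\infty$, for the hardmax–ReLU architecture of Liu, Tan, Xie, Zeng and Zhu (2025). The answer depends on the covariate dimension $p$, and the lowest dimension is the hard one. For $p=1$, every network, whatever its size and weights, is inconsistent for almost every task in a finite-dimensional family of smooth tasks. For $p\ge2$, a single network is consistent for every task with a covariate density. On regular tasks it also attains the minimax rate $N^{-2\beta/(2\beta+p)}$, up to logarithmic factors, for all smoothness levels $\beta$ below any prescribed bound. The reason is geometric. Hardmax attention selects faces of convex hulls. In the plane, the vertices of a random hull supply bandwidths at all scales. On the line, we prove that for a generic task every computed quantity scales as an integer power of $N$.

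## 1 Introduction

A transformer performs in-context learning (ICL) when it predicts the label of a query from examples in its prompt, with its weights held fixed (Brown et al., 2020). Abedsoltan et al. (2024) distinguish *task-scaling*, in which the number of pretraining tasks grows, from *context-scaling*, in which the number $N$ of examples grows. Liu et al. (2025) treat multiclass ICL as conditional probability estimation and study task-scaling at fixed $N$. In that regime they obtain the same rate for transformers and for multilayer perceptrons (MLPs).

Their two model classes differ in a way that fixed $N$ conceals. An MLP is tied to one input length, while their transformer is defined for all lengths at once. Can one such transformer keep improving as the prompt grows, until it has learned the task?

Existing results leave this open for two reasons. First, known minimax constructions change the network with $N$, so that the bandwidth is written into the weights. Second, this architecture has no evident way to compute a bandwidth. It has no positional encoding, normalization or smooth activation. It can obtain $1/(N+1)$ and multiply global quantities, but local averaging needs a scale strictly between $N^{-1/p}$ and $1$.

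This paper makes three contributions.

1. For $p=1$, no network is consistent on all smooth tasks (Theorem 3). There is one prior on smooth tasks under which the ICL risk of every network stays bounded away from zero (Corollary 4).
2. For $p\ge2$, one network is consistent for all tasks with a covariate density, and is adaptively minimax optimal up to logarithmic factors (Theorem 1). It needs no pretraining, and neither its size nor its weights depend on $N$.
3. The obstruction is straightness. For covariates on an arc, a consistent network exists exactly when the arc is not a line segment (Proposition 5). Even for $p\ge2$, a network has only polylogarithmically many affine pieces to work with (Proposition 6).

## 2 Related Work

### 2.1 Nonparametric ICL with Length-Dependent Networks

Kim et al. (2024) obtain nearly minimax rates with polynomially many parameters. Ching et al. (2026) obtain the exact rate with $\Theta(\log N)$ parameters bounded by $O(N^2)$. Seo and Kim (2026) treat mixtures of manifolds. Anato et al. (2026) implement the adaptive rule of Lepski (1990), using polynomial width and $O(\log N)$ bandwidth tokens added to the prompt. We also use Lepski's rule, but our network must extract its bandwidths from the examples.

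### 2.2 Fixed Networks on Long Prompts

The closest positive result is due to Abedsoltan et al. (2024). They obtain consistency for a simplified attention model by building in the singular Hilbert kernel of Devroye et al. (1998), which needs no bandwidth. On the negative side, Nagler (2023) and Veličković et al. (2024) show that fixed softmax attention fails to localize. That argument does not apply to hardmax, which can select the nearest neighbor of the query exactly. We know of no earlier result in which consistency fails in dimension one and holds in all higher dimensions.

### 2.3 Hard Attention and Convex Hulls

Score-weighted hard attention goes back to Gurevych et al. (2022). We borrow two devices from work on expressivity: counting a set by averaging it with a marked token (Weiss et al., 2021), and testing equality with the score $2ab-b^2$ (see Barceló et al., 2024). Alcalde et al. (2025) relate hardmax dynamics to the extreme points of the tokens. The logarithmic number of hull vertices near a corner is due to Rényi and Sulanke (1963), and their indexing by slope to Groeneboom (1988). Proposition 6 uses the cap argument of Bárány and Larman (1988). The treatment of adaptive Gaussian measurements in Appendix B is standard in information-based complexity (Traub et al., 1988).

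## 3 Preliminaries

**Notation.** Put $\nu=1/(N+1)$ and $\ell=\log N$. The probability simplex is $\mathcal S^K$, with $K\ge2$, and $\|\cdot\|$ is the Euclidean norm. A *dyadic* number is an integer power of $2$. Constants $c,C>0$ do not depend on $N$. The ball $C^\beta(Q)$ consists of functions on $[0,1]^p$ whose derivatives of order below $\beta$ are bounded by $Q$, those of order $\lceil\beta\rceil-1$ being Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $Q$.

We use the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). For a fixed Vapnik–Chervonenkis (VC) class and any law $P$, with probability at least $1-N^{-2}$ all sets $A$ in the class satisfy

$$|P_N(A)-P(A)|\le C\big(\sqrt{P(A)\ell/N}+\ell/N\big).\tag{1}$$

### 3.1 Tasks and Risks

A task is the law of a covariate $x\in[0,1]^p$ and a one-hot label $y\in\{0,1\}^K$. Write $\eta(x)=\mathbb E[y\mid x]$, and $f$ for the covariate density when it exists. A prompt $Z$ consists of $N$ independent examples $(x_j,y_j)$ and an independent query $x$ from the task. A predictor $\hat p$ is *consistent* for the task if $\mathbb E\|\hat p(Z)-\eta(x)\|^2\to0$.

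For $Q>1$, the class $\mathcal P(\beta,Q)$ consists of the tasks with $1/Q\le f\le Q$, with $\eta_k\in C^\beta(Q)$ for all $k$, and, if $\beta>1$, with $f\in C^{\beta-1}(Q)$.

When the task is drawn from a prior, the target of Liu et al. (2025) is $p_0(Z)=\mathbb E[\eta(x)\mid Z]$. Their *ICL risk* is

$$R_B(p_0,\hat p)=\mathbb E\,\mathrm{KL}_B\big(p_0(Z)\,\|\,\hat p(Z)\big),\qquad \mathrm{KL}_B(a\|b)=\sum_k a_k\Big(B\wedge\log\frac{a_k}{b_k}\Big).$$

Fix $B\ge2$ and let $H^2(a,b)=\frac12\sum_k(\sqrt{a_k}-\sqrt{b_k})^2$. By Lemma 3.4 of Bos and Schmidt-Hieber (2022),

$$2H^2\le \mathrm{KL}_B\le C_BH^2.\tag{2}$$

### 3.2 The Model Class

The input tokens are $z_j=(x_j,y_j,1,0,\dots,0)\in\mathbb R^D$ for $j\le N$, and $z_{N+1}=(x,0_K,1,0,\dots,0)$. A *network* alternates finitely many attention and feed-forward layers:

$$z_i\mapsto z_i+\sum_h\Big(\max_j s^h_{ij}\Big)\operatorname{avg}\Big\{V_hz_j:\ j\in\arg\max_j s^h_{ij}\Big\},\qquad s^h_{ij}=z_j^\top A_hz_i,$$

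$$z_i\mapsto z_i+W_2\,\mathrm{ReLU}(W_1z_i).$$

Its output $\phi(Z)\in\mathbb R^K$ is an affine function of the last token. Nothing in a network depends on $N$. By induction over layers, all tokens are bounded uniformly in $N$.

These are the layers of Liu et al. (2025), whose hardmax is the limit of softmax and therefore averages ties. We add a constant row and a fixed amount of zero padding, as in Bai et al. (2023), and we drop their Lipschitz constraint. They also append an MLP and a softmax to $\phi$. Our upper bound uses $\phi$ directly, and our lower bound allows any continuous output head.

## 4 Risk Bounds in Two or More Dimensions

**Theorem 1.** *Let $p\ge2$ and let $q\ge1$ be an integer. There is an $\mathcal S^K$-valued network $\phi$, depending only on $(p,K,q)$, with the following properties.*

*(a) It is consistent for every task that has a covariate density.*

*(b) For all $\beta\in(0,q]$ and $Q>1$, there is $C$ such that, for all $N\ge2$, all tasks in $\mathcal P(\beta,Q)$ and all queries $x$,*

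$$\mathbb E\big[\|\phi(Z)-\eta(x)\|^2\mid x\big]\le C\,N^{-\frac{2\beta}{2\beta+p}}(\log N)^{100q+48p}.$$

The power of $N$ is minimax optimal even for uniform covariates and known $\beta$ (Yang, 1999). The proof is in Appendix A.

**Corollary 2.** *For the same network, $R_B(p_0,\phi)\to0$ under every prior on tasks with a covariate density. Suppose the prior is supported on $\mathcal P(\beta,Q)$ with $\beta\le q$, and the small value bound $\mathbb P\{\eta_k(x)\le t\}\le Ct$ holds for all $k$ and $t>0$. Then*

$$R_B(p_0,\phi)\le C\,N^{-\frac{2\beta}{2\beta+p}}(\log N)^{100q+48p+1}.$$

**Proof.** By (2) and convexity of $H^2$, we have $R_B\le C\,\mathbb EH^2(\eta(x),\phi)$. Also $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/a\}$. The first claim follows by dominated convergence. If $\delta^2<1$ is the bound in Theorem 1(b), then

$$R_B\le C\sum_k\mathbb E\min\{\delta,\delta^2/\eta_k(x)\}\le C\delta^2\log(e/\delta).\qquad\blacksquare$$

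The idea of the construction is as follows. Scatter $N$ points $(u,v)$ near a corner of the plane. Minimizing $\nu u+rv$ sweeps out a triangle until its area is about $1/N$, so the minimizer has $u\approx\sqrt r$. One attention head therefore rounds $\sqrt r$ to a random, roughly geometric grid. Applied to each example's distance from the query, it sorts the examples into shells at all scales.

**The estimator.** Put $m=16p$.

1. **Orientation.** Let $s_a=1$ if the $a$-th coordinate of $x$ is at most $1/2$, and $s_a=-1$ otherwise. Put $w_j=s\odot(x_j-x)$. Example $j$ is *active* if $w_j\in[0,1/2]^p$. Its *radius* is $r_j=\|w_j\|_\infty$.

2. **Ruler.** For $l=0,\dots,m-1$, put $u_j=w_{j1}$ and $v_j^l=w_{j2}-lu_j/m$. Wedge $l$ consists of the examples, active or not, with $0<u_j\le1/2$ and $0\le v^l_j<u_j/m$. The wedges are disjoint. Let $\rho_l(r)$ be the average of $u_j$ over the minimizers of $\nu u_j+rv_j^l$ in wedge $l$, and let $\rho=\sum_l\rho_l$.

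3. **Shells.** A *shell* $S$ is a maximal set of active examples with a common value of $\rho(r_j)$. Let $n_S$ be its size, $R_S$ its mean radius, and $L$ the number of shells.

4. **A small parameter.** Define $\operatorname{div}(a,b)=\max\big(\{0\}\cup\{x_{j1}:j\le N,\ bx_{j1}\le a\}\big)$, and put
$$\varepsilon=\operatorname{div}\Big(\nu,\ \nu\sum_S\frac{n_S}{n_S+1}\Big)^{10},\qquad\lambda=1-\varepsilon.$$

5. **Extrapolation.** The *rings* of $S$ are the intervals $(\lambda^{i+1}R_S,\lambda^iR_S]$ for $0\le i<q$. The shell is *valid* if it has a member with radius in each ring and a member with radius at most $\lambda^qR_S$. In that case let $\bar y_{S,i}$ be the mean label of its members in ring $i$, and put
$$A_S=\sum_{i=0}^{q-1}\omega_i\bar y_{S,i},\qquad\text{where}\quad\omega(z)=\sum_i\omega_iz^i=\prod_{k=1}^{q-1}(z-\lambda^k).$$

6. **Selection.** Put $\tau(R)^2=\nu/(\varepsilon^2R^p)$. A valid shell $S$ is *admissible* if every valid $S'$ satisfies
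$$\|A_S-A_{S'}\|^2\le\tau(R_{S'})^2+\tau(R_S)^2(R_{S'}/R_S)^{2q}.\tag{3}$$
Let $\hat S$ be the admissible shell of largest mean radius, and put $\tilde\eta_k=\operatorname{div}(A_{\hat S,k},\omega(1))$.

7. **Output.** Let $\check\eta$ be the mean label over the union of the shells with $R_S^{2p}\le\nu$. Clip each $\tilde\eta_k$ to $[\check\eta_k-\varepsilon,\check\eta_k+\varepsilon]$, and project the result onto $\mathcal S^K$.

An average or a selection over an empty set may return any bounded value.

## 5 Lower Bounds on the Line

For $p=1$, describe a task by its joint densities $f_k=f\eta_k$. Fix continuous functions $f_1^0,\dots,f_K^0$ on $[0,1]$. Let $\Theta_n$ be the affine space of tuples $(f_k)$ such that each $f_k-f^0_k$ is a polynomial of degree at most $n$ and $\sum_k\int f_k=1$. Let $\Theta_n^+$ be its open subset of strictly positive tuples.

**Theorem 3.** *Let $p=1$. For every network $\phi$ there is $n_0$ with the following property. For all $n\ge n_0$, all $(f_k^0)$, all continuous $\psi:\mathbb R^K\to\mathcal S^K$, and all priors with a Lebesgue density on $\Theta_n^+$,*

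$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\big\{\|\psi(\phi(Z))-\eta(x)\|\le\delta\big\}=0.\tag{4}$$

*In particular, $\psi\circ\phi$ is inconsistent for Lebesgue-almost every task in $\Theta^+_n$.*

The proof is in Appendix B. It reduces the network to a bounded number of adaptive measurements of the sample. The main difficulty is to exclude cancellations among these measurements, which could expose an intermediate scale such as $N^{-1/2}$.

**Corollary 4.** *Let $p=1$, $\beta>0$ and $Q>1$. There is a prior on infinitely differentiable tasks in $\mathcal P(\beta,Q)$, all with $\eta_k\ge1/(2K)$, such that*

$$\liminf_{N\to\infty}R_B(p_0,\psi\circ\phi)>0$$

*for every network $\phi$ and every continuous head $\psi$.*

**Proof.** Let $f_k=1/K+\sum_{i\ge0}a_i\theta_{ki}P_i$, where $P_i$ are the Legendre polynomials on $[0,1]$. Take the $\theta_{ki}$ independent and uniform on $[-1,1]$, except that $\theta_{K0}=-\sum_{k<K}\theta_{k0}$. If the $a_i>0$ are small and decay fast enough, all these tasks have the stated regularity.

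Given the coefficients of degree above $n_0$, Theorem 3 applies. The reverse Fatou lemma and dominated convergence then give (4) for the whole prior.

Now $p_0(Z)$ is the best mean-square predictor of $\eta(x)$, and a histogram estimator is uniformly consistent on $\mathcal P(\beta,Q)$. Hence $\mathbb E\|p_0-\eta(x)\|^2\to0$, and so $\liminf\mathbb E\|\psi\circ\phi-p_0\|^2>0$. Finally, (2) gives $\mathrm{KL}_B(a\|b)\ge\|a-b\|^2/4$. $\blacksquare$

## 6 Context-Scaling Beyond the Dimension Count

Neither genericity nor straightness can be removed from Theorem 3.

**Proposition 5.** *(a) Let $p=1$ and $\mu_0\in(0,1)$. Some network is consistent for all tasks with a covariate density of mean $\mu_0$.*

*(b) Let $\mathcal M\subset[0,1]^p$ be a compact embedded $C^2$ arc. Consider the tasks whose covariate has a continuous positive density with respect to arc length on $\mathcal M$. A network consistent for all of them exists if and only if $\mathcal M$ is not a line segment.*

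On the line, the tokens of each layer are a piecewise affine function of the covariate with a bounded number of pieces. Higher dimensions allow only slightly more.

**Proposition 6.** *Let $p\ge2$, and let each $f\eta_k$ be bounded above and away from zero. For every network there is $C$ such that the following holds with probability at least $1-1/N$, for all large $N$. The cube can be partitioned into at most $(\log N)^C$ convex sets on each of which, for each label and layer, the token of an example is an affine function of its covariate.*

A fixed network therefore cannot follow the usual route of evaluating monomials accurately at every example. This is why our estimator does its nonlinear arithmetic on shells. Both propositions are proved in Appendix C.

## 7 Discussions

For this architecture, a second covariate turns an impossible problem into one that is solvable at nearly the optimal rate. The resource it supplies is the random convex hull of the prompt.

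Theorem 1 concerns representation in exact arithmetic, and does not say that training finds the network. Compared with Ching et al. (2026), it gains adaptivity and independence of $N$. It pays with a large logarithmic factor, which we have not optimized, and with a smooth covariate density when $\beta>1$. We do not know the best rate for rough densities and large $\beta$. Theorem 3 relies on piecewise affine token maps, so it does not cover positional encodings, normalization or smooth activations.

## Appendix A. Proof of Theorem 1

### A.1 The Estimator Is a Network

Call $(a_i)_{i\le N+1}$ *computable* if fixed layers write $a_i$ into an unused coordinate of token $i$, for all prompts. Call it *global* if it does not depend on $i$, and a *flag* if it takes values in $\{0,1\}$. The query flag $\chi_i=1-\sum_ky_{ik}$ is computable.

**Lemma 7.** *The following operations preserve computability.*

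*(a) Continuous piecewise affine functions, and multiplication by a flag.*

*(b) For a finite sum $s_{ij}=\sum_tb_i^tc_j^t$ and a flag $e$ that is not identically zero, forming*

$$M_i=\max_{j:e_j=1}s_{ij}\qquad\text{and}\qquad a_i\operatorname{avg}\{v_j:e_j=1,\ s_{ij}=M_i\}.$$

*(c) Forming the flag $\mathbb 1\{a_i\le0\}$.*

**Proof.** (a) ReLU networks represent all continuous piecewise affine functions (Arora et al., 2018). Computable quantities are bounded, so $ae=\max\{-Ce,\min\{a,Ce\}\}$ for large $C$.

(b) For large $C$, a head with score $s_{ij}-C(1-e_j)$ and value $1$ returns $M_i$. A later head with score $s_{ij}-C(1-e_j)-M_i+a_i$ and value $v_j$ returns the second quantity. The constant row makes both scores bilinear.

(c) Average $1-\chi_j$ over the maximizers of $\mathrm{ReLU}(a_i)\chi_j$. The result is $0$ if $a_i>0$, and $N/(N+1)\ge1/2$ otherwise. Then apply $t\mapsto\min\{1,2t\}$. $\blacksquare$

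Part (b) gives the global quantities $\nu=\operatorname{avg}_j\chi_j$ and $x$, and the product of any computable quantity with a global one. Hence Step 1 of the estimator is computable, as is $\operatorname{div}$ with global arguments.

The score $-\nu u_j-r_iv_j^l$ gives $\rho_l(r_i)$, and thus $\varrho_i:=\rho(r_i)$. Repeating this with multiplier $a_i=\varrho_i$ gives $\varrho_i^2=\sum_l\varrho_i\rho_l(r_i)$.

For active $i$, the maximizers of $2\varrho_i\varrho_j-\varrho_j^2$ over active $j$ form the shell of $i$. So shell averages are computable, and so are products with any quantity that is constant on shells. The score $-(\varrho_i-\varrho_j)^2(1-\chi_j)$, over the active examples and the query, adds the query to the shell. Averaging $\chi_j$ then gives $1/(n_S+1)$.

Ring flags follow from (c). Validity is the positivity of finitely many shell averages of flags. Ring means follow by restricting the keys to flagged examples. Condition (3) is equivalent to

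$$\varepsilon^2R_{S'}^pR_S^{p+2q}\|A_S-A_{S'}\|^2-\nu R_S^{p+2q}-\nu R_{S'}^{p+2q}\le0.$$

Expanded into monomials, the left side is a score of the form in (b). Its maximum over valid $S'$ gives the admissibility flag, and one more use of (b) selects $A_{\hat S}$. The pilot $\check\eta$ is an average over a flag. Clipping and projection are piecewise affine. The estimator is therefore a network.

### A.2 Supporting Lemmas

Each $\rho_l$ is nondecreasing. Indeed, let $(u,v)$ and $(u',v')$ be minimizers at $r<r'$. Adding the two optimality inequalities gives $v'\le v$, and then $\nu(u-u')\le r(v'-v)\le0$. Consequently a shell consists of all active examples whose radii lie in some interval.

In A.2 and A.3, fix a task in $\mathcal P(\beta,Q)$, condition on $x$, and take $N$ large. Constants depend only on $(p,K,q,\beta,Q)$. For an interval $I\subset[0,1/2]$, consider the event that an example is active with radius in $I$. Let $\mu(I)$ be its probability and $g(I)$ the conditional mean label. Let $n(I)$ and $\bar y(I)$ be the corresponding sample count and sample mean. The density of $\mu$ lies between $cr^{p-1}$ and $Cr^{p-1}$. On each wedge, the density of $(u,v)$ lies between $1/Q$ and $Q$.

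**Lemma 8.** *The following hold on an event $E$ of probability at least $1-CN^{-2}$.*

*(E1) For all $I$ with $N\mu(I)\ge\ell^2$, we have $n(I)/(N\mu(I))\in[1/2,2]$. For all $I$ with $n(I)\ge1$, we have $\|\bar y(I)-g(I)\|\le C\ell/\sqrt{N\mu(I)}$.*

*(E2) For all $a$ and all $b>0$, $\operatorname{div}(a,b)$ is within $\ell^2/N$ of the projection of $a/b$ onto $[0,1]$.*

*(E3) For each wedge and each dyadic $r\in[N^{-1/p},\ell^{-3}]$, the minimizer is unique and satisfies $u\le\ell\sqrt r$ and $v\le\ell\nu/\sqrt r$.*

*(E4) The function $\rho$ takes at most $\ell^4$ values on $(0,\infty)$.*

**Proof.** (E1) follows from (1), its second claim being trivial when $N\mu(I)<\ell^2$. Inequality (1) also puts some $x_{j1}$ in every subinterval of $[0,1]$ of length $\ell^2/N$, which gives (E2).

For (E3), uniqueness holds almost surely. Since $r>2m\nu$, the rectangle

$$[\ell\sqrt r/4,\ \ell\sqrt r/2]\times[0,\ \ell\nu/(2\sqrt r)]\tag{5}$$

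lies in the wedge. Its area is $\ell^2\nu/8$, so it is empty with probability at most $e^{-c\ell^2}$. When it is occupied, the minimum of $\nu u+rv$ is at most $\ell\nu\sqrt r$. A union bound finishes (E3).

For (E4), suppose $(u,v)$ is a minimizer for some $r>0$. Then $[u/4,u/2]\times[0,v/4]$ lies in the wedge and is empty. So, except with probability $Ne^{-c\ell^2}$, all minimizers satisfy $uv\le\ell^2/N$. This region has area at most $C\ell^3/N$. By Chernoff's bound it holds at most $C\ell^3$ examples, except with probability $N^{-2}$. The lower envelope of the corresponding lines $r\mapsto\nu u+rv$ has at most $C\ell^3$ breakpoints, and $\rho_l$ is constant between them. Summing over wedges gives (E4). $\blacksquare$

**Lemma 9.** *For dyadic $a\le b$ in $[N^{-1/p},\ell^{-3}]$ and any integer $k\ge1$,*

$$\mathbb P\big(E,\ \rho\text{ takes at most }k\text{ values at the dyadic points of }[a,b]\big)\le\big\{(C\ell^3)^k\sqrt{a/b}\big\}^m.$$

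**Proof.** On this event each $\rho_l$ takes $k_l\le k$ values at those points. The $u_j$ are almost surely distinct. So the points split into consecutive runs $[a_t,b_t]$, $t\le k_l$, with one minimizer per run and distinct minimizers for distinct runs.

By (E3), the minimizer of run $t$ lies in the box

$$0\le u\le\ell\sqrt{a_t},\qquad0\le v\le\ell\nu/\sqrt{b_t}.\tag{6}$$

This box has probability at most $Q\ell^2\nu\sqrt{a_t/b_t}$, and $\prod_t(a_t/b_t)=2^{k_l-1}a/b$. Minimizers in different wedges are different examples. For fixed runs and fixed indices, the probabilities therefore multiply. Each wedge has at most $(C\ell)^{k_l}$ choices of runs and $N^{k_l}$ choices of indices. Summing over these choices proves the bound. $\blacksquare$

### A.3 Proof of Part (b)

**Step 1. The small parameter and the pilot.** Let $t_1,t_2,t_3$ be the largest dyadic numbers not exceeding $\nu^{3/(4p)}$, $\nu^{1/(2p)}$ and $\nu^{1/(4p)}$. Let $E'$ be the part of $E$ on which $\rho(t_1)<\rho(t_2)$ and $\rho$ takes more than $k=\lceil5\sqrt\ell\rceil$ values at the dyadic points of $[2t_2,t_3]$. Since $m=16p$, Lemma 9 gives $\mathbb P(E')\ge1-N^{-2+o(1)}$. We work on $E'$.

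By (E1), we can pick an active radius in $(t,2t)$ for each dyadic $t\in[t_2,t_3]$. Each strict increase $\rho(t)<\rho(2t)$ in $[2t_2,t_3]$ forces an increase across one of the two adjacent pairs of picked radii. Each pair is used at most twice, so $L\ge k/2$. Thus $2\sqrt\ell\le L\le\ell^4$. As $L/2\le\sum_Sn_S/(n_S+1)\le L$, the definition of $\operatorname{div}$ and (E2) give

$$\ell^{-50}\le\varepsilon\le(2/L)^{10}\le\ell^{-5}.\tag{7}$$

A shell with a radius at most $t_1$ lies entirely below $t_2$. A shell with a radius at least $t_3$ lies entirely above $2t_2$. Therefore

$$\check\eta=\bar y([0,t])\quad\text{for some }t\in[t_1,t_3].\tag{8}$$

Hence $\|\check\eta-\eta(x)\|\le C\ell N^{-1/8}+Ct_3^{\beta\wedge1}\le\varepsilon$. The clipping box thus contains $\eta(x)$, and $\|\phi-\eta(x)\|\le\|\tilde\eta-\eta(x)\|$.

**Step 2. The error of a valid shell.** With $\Gamma=[0,1]^p\setminus[0,\lambda]^p$,

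$$g((\lambda t,t])-\eta(x)=\frac{\operatorname{avg}_{w\in\Gamma}f(x+ts\odot w)\{\eta(x+ts\odot w)-\eta(x)\}}{\operatorname{avg}_{w\in\Gamma}f(x+ts\odot w)}.$$

For $\beta\le1$ this is $O(t^\beta)$. For $\beta>1$, Taylor's theorem shows that the denominator, and the numerator divided by $t$, are polynomials with bounded coefficients up to $O(t^{\beta-1})$. The denominator is at least $1/Q$. In both cases the ratio is $\sum_{1\le k<\beta}c_kt^k+O(t^\beta)$, uniformly in $\lambda$.

The weights $\omega_i$ remove the polynomial part, because $\sum_i\omega_i(\lambda^iR)^k=R^k\omega(\lambda^k)=0$ for $1\le k<q$. They satisfy $\sum_i|\omega_i|\le2^{q-1}$.

A valid shell has members with radii at least $R_S$ and at most $\lambda^qR_S$. It therefore contains every active example in its rings. Each ring has $\mu\ge c\varepsilon R_S^p$, so (E1) bounds the sampling error of $A_S$ by $C\ell\sqrt\varepsilon\,\tau(R_S)$. By (7), every valid shell satisfies

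$$\|A_S-\omega(1)\eta(x)\|\le\tau(R_S)/4+C_1R_S^\beta.\tag{9}$$

**Step 3. The selection rule.** Let $h$ be the largest dyadic number with $h^{2\beta+p}\le\nu$. For $R\le h$ we have $C_1R^\beta\le C_1\varepsilon\tau(R)\le\tau(R)/4$.

Let $S$ and $S'$ be valid, with $R_S\le h$. If $R_{S'}\le R_S$, the errors (9) of both shells are at most $\tau(R_{S'})/2$. If $R_{S'}>R_S$, both are at most $\frac12\tau(R_S)(R_{S'}/R_S)^q$. Hence $S$ is admissible, and $R_{\hat S}\ge R_S$.

Condition (3) for $\hat S$ now gives $\|A_{\hat S}-A_S\|^2\le2\tau(R_S)^2$. Using (9), (E2), (7) and $\omega(1)\ge\varepsilon^{q-1}$, we obtain

$$\|\tilde\eta-\eta(x)\|^2\le C\ell^{100q}\,\nu R_S^{-p}.\tag{10}$$

**Step 4. Existence of a valid shell.** Let $a_0$ be the smallest dyadic number with $Na_0^p\ge\ell^{60}$. Suppose there is a dyadic $\gamma\in[a_0,h]$ with $\rho(\gamma)<\rho(h)$, and take the largest one.

By (E4), some level interval of $\rho$ meets $[\gamma/2,\gamma]$ in length at least $\gamma/(2\ell^4)$. Let $a<b$ be its endpoints. Then $\gamma/2\le b\le h$. Considering $b\le2\gamma$ and $b>2\gamma$ separately gives $b-a\ge b/(4\ell^4)$.

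The upper half of this interval carries a constant fraction of its $\mu$-mass. By (E1), the corresponding shell $S$ is nonempty and

$$R_S\ge a+c_0(b-a)\ge c_0\gamma/2$$

for a constant $c_0\in(0,1)$. The interval $(a,\,a+c_0(b-a)/2)$ has $N\mu\ge cNb^p\ell^{-4}\ge\ell^2$. So $S$ has a member of radius at most $R_S\{1-c_0/(8\ell^4)\}$, which is at most $\lambda^qR_S$ by (7). Each ring has $N\mu\ge c\ell^{-50}N\gamma^p\ge\ell^2$, and is therefore occupied by members of $S$. Thus $S$ is valid, with $c_0\gamma/2\le R_S\le h$.

**Step 5. Conclusion.** If $\gamma=t$, then $\rho(2t)=\rho(h)$. By Lemma 9, this has probability at most $C\ell^{3m}(t/h)^{8p}$ on $E$. Summing over dyadic $t$ gives

$$\mathbb E[\gamma^{-p};\,E,\ \gamma\text{ exists}]\le C\ell^{3m}h^{-p}.$$

If $\gamma$ does not exist, then $\rho(a_0)=\rho(h)$. On $E$ this has probability at most $C\ell^{3m}(a_0/h)^p\le C\ell^{3m+60}/(Nh^p)$.

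The squared error never exceeds $2$. Together with (10), these bounds give a risk of at most $C\ell^{100q+3m}/(Nh^p)$, as claimed. Enlarging $C$ covers small $N$. $\blacksquare$

### A.4 Proof of Part (a)

Let $f_{12}$ be the density of the first two coordinates, extended by zero. Let $U_N\subset\mathbb R^2$ be sets of positive area shrinking to the origin. By continuity of translation in $L^1$, the average of $f_{12}$ over $z+U_N$ tends to $f_{12}(z)$ in $L^1(dz)$. It therefore converges in probability when $z$ is the first two coordinates of the query, and the limit is almost surely positive and finite. This applies to each of the four orientations.

Take dyadic $a<b$ in $[t_1,t_3]$ with $a/b\le N^{-c}$. By the previous paragraph, with probability tending to one, the rectangles (5) at $r=a$ and $r=b$ are occupied in every wedge. The box (6) for the run $[a,b]$ has area $o(1/N)$, so it is empty with probability tending to one. The minimizers at $a$ and $b$ then differ. Hence $\mathbb P\{\rho(a)<\rho(b)\}\to1$. In particular (8) holds with probability tending to one.

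Almost every query is a Lebesgue point of $f$ and $f\eta$, with $f(x)>0$. At such a point, $\mu([0,t])\sim f(x)t^p$ and $g([0,t])\to\eta(x)$ as $t\to0$. Since (E1) holds for every task, (8) gives $\check\eta\to\eta(x)$ in probability.

Now fix $k$ and cut $[2t_2,t_3]$ into $k$ pieces of nearly equal logarithmic length. With probability tending to one, $\rho$ increases across each piece. The counting argument of Step 1 then gives $L\ge k/2$. Hence $\varepsilon\le(2/L)^{10}\to0$ in probability. Finally, $\|\phi-\check\eta\|\le\sqrt K\varepsilon$, and the loss is bounded. $\blacksquare$

## Appendix B. Proof of Theorem 3

Write $\theta=(f_k)$ for the random task. Put $F_k(t)=\int_0^tf_k$ and $G_k(t)=\int_0^tuf_k(u)\,du$. Their empirical versions $\hat F_k(t)$ and $\hat G_k(t)$ are $1/N$ times the number and the sum of the label-$k$ covariates in $[0,t]$. The Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts give

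$$\max_k\sup_t\big(|\hat F_k(t)-F_k(t)|+|\hat G_k(t)-G_k(t)|\big)=O_P(N^{-1/2}).\tag{11}$$

Almost surely the covariates are distinct and lie in $(0,1)$.

**Step 1. Reduction to probes.** A *probe* at $t\in[0,1]$ returns, for each label $k$, the values $\hat F_k(t)$ and $\hat G_k(t)$. It also reports whether a label-$k$ example sits at $t$, and the nearest one on each side, if any. A *program* is a finite decision tree that starts from $x$, $1/N$ and real constants. It may use arithmetic, comparisons, and probes at points it has computed.

We claim that one program, independent of $N$, computes $\phi$. The program keeps a list of probed breakpoints, initially $0$ and $1$. A *cell* is the set of examples with a given label that lie at one breakpoint, or strictly between two consecutive ones. The query is a cell by itself. The probes determine the size, mean covariate and extreme covariates of every cell. The invariant is that on each cell the token is an affine function of the covariate, with computed coefficients.

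For a feed-forward layer, add the isolated zeros of all preactivations as breakpoints.

For an attention head, let the attending token have covariate $u$ in a given cell. On any cell of keys, the score is $\alpha(u)+\alpha'(u)x_j$ with $\alpha,\alpha'$ affine. According to the sign of $\alpha'(u)$, it is maximized at the largest covariate, at the smallest, or on the whole cell. Add as breakpoints the isolated zeros of all these $\alpha'$. Add also the isolated points at which the scores of two extreme members of cells agree.

On each new cell, the set of maximizers is a fixed union of extreme members and whole cells. Its average value vector is constant and can be computed, and the maximal score is affine in $u$. So the invariant persists, with a number of operations bounded in terms of the architecture.

Let $r$ bound the number of probes, and put $n_0=2r+4$.

**Step 2. Revealing the sample.** We answer the probes while revealing as little as possible. We maintain disjoint closed *windows* in which all examples are known. In each complementary *gap*, only the number and the sum of the covariates of each label are known. Each window grows from one point, its *anchor*.

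Initially the windows are $\{0\}$ and $\{1\}$. We reveal $\hat F_k(1)$ for $k<K$ and $\hat G_k(1)$ for $k\le K$. There are two moves.

- An *opening* at a point $t$ of a gap creates the window $\{t\}$ and reveals the $2K$ numbers $\hat F_k(t),\hat G_k(t)$.
- An *extension* moves an endpoint of a window to the next example in the adjacent gap. It reveals that example's label and the number $\xi=N\times(\text{distance moved})$.

Let $\boldsymbol\zeta$ collect the numbers revealed initially and by openings. Let $\boldsymbol\xi$ collect those revealed by extensions, and put $V=(x,\boldsymbol\xi,\boldsymbol\zeta)$. The *path* is the list of all moves, labels and comparison outcomes so far.

Given the path, every computed quantity is a fixed ratio of polynomials in $(V,1/N)$. If it is not identically zero, the lowest-order terms in $1/N$ of its numerator and denominator have ratio $N^{-e}c(V)$. We call the integer $e$ its *order* and the nonzero rational function $c$ its *leading coefficient*. The zero function has order $+\infty$.

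To answer a probe at $t$, use the window of an anchor $t'$ for which $t-t'$ has order at least $1$. If there is no such anchor, open a window at $t$. Then extend the window until it contains $t$ and, on each side of $t$, either contains every label or reaches the boundary of $[0,1]$. The answer is now a rational function of $(V,1/N)$.

The procedure *fails* if it must open inside a window or at a covariate, or extend into an empty gap.

**Step 3. The law of an extension.** Condition on $\theta$ and on everything revealed. The hidden covariates are then independent across pairs of a gap $J$ and a label $k$. For each pair, they form an i.i.d. sample from $f_k$ restricted to $J$, conditioned on its known sum.

To see this, note that such a law has density proportional to $\prod_if_k(u_i)$ on a slice $\{\sum_iu_i=s\}$. By Fubini's theorem, this form is preserved by conditioning on the count and sum to the left of a given point. It is also preserved by conditioning on the first or last point, or on an end interval being empty. Each move is determined by what is already revealed, so induction applies.

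Fix $\theta$ and constants $A,d>0$. Call a state *regular* if all gaps have length at least $d$, and all their counts and sums are within $A\sqrt N$ of $N\int_Jf_k$ and $N\int_Juf_k(u)\,du$.

*Claim. Uniformly over regular states, the total variation distance tends to zero between the conditional law of the pair $(\xi,k)$ revealed by an extension at $a$ and the law with density*

$$f_k(a)e^{-f(a)\xi},\qquad\xi>0.\tag{12}$$

By symmetry, take the gap to be $J=(a,b)$. Let label $k$ have $M$ points in $J$ with sum $s$. Let $g$ and $\tilde g$ be $f_k$ normalized on $J$ and on $(a+\xi/N,b)$, and put $\kappa=\int_a^{a+\xi/N}g$. The probability that label $k$ has no point within scaled distance $\xi$, and the density of the scaled distance to its first point, are

$$(1-\kappa)^M\frac{\tilde g^{*M}(s)}{g^{*M}(s)}\qquad\text{and}\qquad\frac MN\,g\Big(a+\frac\xi N\Big)(1-\kappa)^{M-1}\frac{\tilde g^{*(M-1)}(s-a-\xi/N)}{g^{*M}(s)}.$$

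We use the local limit theorem (Petrov, 1975, Chapter VII). If $g$ has mean $\bar g$ and variance $\sigma^2$, and $\varphi$ is the standard normal density, then

$$\sup_s\Big|\sigma\sqrt M\,g^{*M}(s)-\varphi\Big(\frac{s-M\bar g}{\sigma\sqrt M}\Big)\Big|\to0.$$

The convergence is uniform over densities on $[0,1]$ with a common upper bound. Indeed, their variances are bounded below, and their characteristic functions are uniformly bounded in $L^2$ and uniformly below $1$ in modulus away from the origin. The Fourier inversion proof is therefore uniform.

In a regular state, $M\asymp N$ and $s-M\bar g=O(\sqrt N)$. For bounded $\xi$, the means and variances of $g$ and $\tilde g$ differ by $O(1/N)$. So both ratios of convolutions tend to one. The two expressions above are thus $e^{-f_k(a)\xi}+o(1)$ and $f_k(a)e^{-f_k(a)\xi}+o(1)$. Multiplying over the independent labels gives (12), uniformly for bounded $\xi$. The densities (12) have uniformly small tails, which proves the claim.

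**Step 4. No cancellation survives in the limit.** For a finite path $\pi$, let $E_N^\pi$ be the event that the procedure follows $\pi$ without failure. Let $\Lambda_N^\pi$ be the law of $(\theta,V)$ restricted to this event. We show by induction along $\pi$ that these measures are tight, and that every weak limit point $\Lambda$ has three properties.

(i) The marginal of $(\theta,x,\boldsymbol\xi)$ is absolutely continuous.

(ii) Almost everywhere, the anchors created by openings have order $0$, and their leading coefficients $\bar t_i$ are distinct points of $(0,1)$. Moreover, $\boldsymbol\zeta$ lists the population values $F_k,G_k$ at $1$ and at the $\bar t_i$.

(iii) The law of $(V,f_1(x),\dots,f_K(x))$ is absolutely continuous.

*Properties (i) and (ii) imply (iii).* Put $\Phi_k(t)=tF_k(t)-G_k(t)$. Then $\Phi_k'=F_k$, $\Phi_k''=f_k$ and $\Phi_k(0)=\Phi_k'(0)=0$. Varying the polynomial part of $f_k$ adds to $\Phi_k$ any polynomial of degree at most $n+2$ with a double zero at $0$.

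Since $n+3\ge2r+7$, Hermite interpolation lets us prescribe $\Phi_k$ and $\Phi_k'$ at $1$ and at up to $r$ distinct points of $(0,1)$, together with $\Phi_k''(x)$. Hence the functionals in (ii), together with $f_1(x),\dots,f_K(x)$, have linearly independent linear parts on $\Theta_n$. The normalization of the task is accounted for by omitting $F_K(1)$.

Fix $(x,\boldsymbol\xi)$, and temporarily give $\theta$ a nondegenerate Gaussian law on $\Theta_n$. Evaluate these functionals in order, computing each $\bar t_i$ from the earlier values. Stop if some $\bar t_i$ is undefined, repeated or outside $(0,1)$. Given the earlier values, each new value is a nondegenerate normal variable. The vector of all values is therefore absolutely continuous, and the set of $\theta$ that it sends into a given null set is null. Fubini's theorem in $(x,\boldsymbol\xi)$ and property (i) give (iii).

*A consequence.* By (iii), no nonzero polynomial in $V$ vanishes on a set of positive $\Lambda$-measure. With tightness, every quantity $Y$ of finite order $e$ and leading coefficient $c$ therefore satisfies, on $E_N^\pi$,

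$$N^eY-c(V)=o_P(1),\qquad|c(V)|+|c(V)|^{-1}=O_P(1).\tag{13}$$

*The induction.* Initially, (i) holds because $\theta$ and $x$ have a joint density, and (ii) follows from (11). A comparison only restricts the event, so it preserves tightness, (i) and (ii).

Consider an extension. By (13), the anchors are separated in probability. The windows have width $O_P(1/N)$ by tightness. Together with (11), this makes the state regular outside an event of arbitrarily small probability, for suitable $A$ and $d$. By Step 3, failure has vanishing probability, and the new variable is tight with an absolutely continuous conditional law in the limit. So (i) persists, and (ii) is unchanged.

Consider an opening at $t$. Then $t-t'$ has order at most $0$ for every anchor $t'$, including $0$ and $1$. If some order is negative, then (13) and $|t-t'|\le1$ force $\mathbb P(E^\pi_N)\to0$, and there is nothing to prove. Otherwise $t$ has order $0$, and by (13) it stays away from all windows in probability. In a regular state, Step 3 shows that $t$ is almost surely not a hidden covariate. So failure has vanishing probability. Now (11) gives (ii) for the new anchor, and (i) is unchanged. This completes the induction.

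**Step 5. Conclusion.** Each probe needs $O_P(1)$ extensions. Indeed, its distance from the chosen anchor is $O_P(1/N)$ by (13). By (12), each extension produces any given label together with $\xi>1$ with conditional probability asymptotically bounded below, for each $\theta$. There are at most $r$ probes. Hence, for every $\epsilon>0$, finitely many complete paths carry probability at least $1-\epsilon$ for all large $N$.

Suppose (4) fails. Then there are a complete path $\pi$, numbers $\delta_N\to0$ and a subsequence along which $\Lambda^\pi_N\to\Lambda$ and

$$\mathbb P\big(E_N^\pi,\ \|\psi(\phi)-\eta(x)\|\le\delta_N\big)\ge c>0.$$

The output is bounded, so by (13) its coordinates have nonnegative order. Hence $\phi-\phi_\infty(V)=o_P(1)$ on $E^\pi_N$, for a rational map $\phi_\infty$. The portmanteau theorem gives

$$\Lambda\Big\{\psi_1(\phi_\infty(V))=\frac{f_1(x)}{f_1(x)+\dots+f_K(x)}\Big\}\ge c.$$

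Since $K\ge2$, this is a Lebesgue-null set of values of $(V,f_1(x),\dots,f_K(x))$. That contradicts (iii) and proves (4).

Finally, if $\psi\circ\phi$ were consistent on a subset of $\Theta_n^+$ of positive measure, a prior with a density on that subset would violate (4). $\blacksquare$

## Appendix C. Proofs of Propositions 5 and 6

**Proof of Proposition 5.** For both positive claims, we compute a global bandwidth $h$ that lies in $[N^{-2/3},N^{-1/3}]$ with probability tending to one. By Lemma 7, a network can then output the mean label over $\{j:\|x_j-x\|_\infty\le h\}$. At almost every query, the cube of small radius $t$ has probability at least $c(x)t$. Inequality (1), which is uniform in the radius, and the differentiation theorem then give consistency.

For (a), take $h=|N^{-1}\sum_jx_j-\mu_0|$ and apply the central limit theorem.

For (b), suppose $\mathcal M$ is not a segment, and choose an interior point of nonzero curvature. Let $u$ and $v$ be the affine coordinates centered there along the tangent and the principal normal. In a small cube around this point, $v\asymp u^2$ on $\mathcal M$. Let $h$ be the largest $|u_j|$ among the examples in this cube with $v_j\le\nu$. Then $h\asymp N^{-1/2}$ with probability tending to one.

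If $\mathcal M$ is a segment, the input tokens of each label are affine in a scalar covariate. Appendix B uses nothing else about the input encoding, so Theorem 3 applies. $\blacksquare$

**Proof of Proposition 6.** Let $\Delta\subset[0,1]^p$ be an open $p$-simplex with barycentric coordinates $b_0,\dots,b_p$. Put $T_\Delta(z)=\operatorname{vol}(\Delta)\prod_ib_i(z)$.

Any halfspace whose boundary passes through $z\in\Delta$ meets $\Delta$ in volume at least $cT_\Delta(z)$. To see this, suppose $b_0(z)$ is the largest coordinate. The parallelepiped $\{|b_i-b_i(z)|<b_i(z)/p,\ i\ge1\}$ is centered at $z$, lies in $\Delta$, and has volume at least $cT_\Delta(z)$.

By (1), every intersection of a simplex and an open halfspace with volume at least $C\ell/N$ contains every label. So each hull vertex of the label-$k$ examples in $\Delta$ lies in $\{z\in\Delta:T_\Delta(z)\le C\ell/N\}$. Direct integration bounds the volume of this set by $C\ell^p/N$. These sets are semialgebraic of bounded complexity and hence form a VC class. By (1) again, each contains at most $C\ell^p$ examples.

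Thus, with probability at least $1-1/N$, the examples of any label in any simplex have at most $C\ell^p$ hull vertices. This includes lower-dimensional simplices, which almost surely contain at most $p$ examples.

Now repeat Step 1 of Appendix B with relatively open simplices in place of intervals. On a cell of keys, the maximizers of a score lie on a face of its hull, and the maximizing vertices determine this face. It therefore suffices to cut each attending cell by the hyperplanes on which two vertices have equal scores, and then triangulate. A feed-forward layer requires cuts along the zeros of the preactivations. Each layer produces a number of simplices that is polynomial in $\ell$ and in the previous number. The number of layers is fixed, so the total is at most $\ell^C$. $\blacksquare$
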